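\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\overline{cost}}

\title{On the Cost of Counterfactual Multiplicity: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When two classifiers are equally plausible, a rejected individual needs a recommendation that both of them accept. The main theorem of \citet{pawelczyk2020} bounds the expected cost of such a recommendation by one term for each classifier and a \emph{discrepancy} between the two. Its proof splits the population into eight parts and takes several pages. We give a proof that consists of two chains of inequalities and uses Jensen's inequality once. It yields a stronger statement: the discrepancy and the leading factor $8^{1-\gamma}$ can both be deleted, and only one of the four assumed error bounds is needed. We also determine all coefficients for which a bound of this form holds.
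\end{abstract}

\section{INTRODUCTION}
A counterfactual explanation tells a rejected loan applicant which changes to the application would get it approved \citep{wachter2018}. The lender, however, can often choose among several models of about the same accuracy, a situation called \emph{predictive multiplicity} \citep{breiman2001,marx2020}. Advice that works for one of them may fail for another. So how much does it cost to satisfy two models at once?

\paragraph{The known guarantee.}
\citet[Proposition 2]{pawelczyk2020} answer this question for classifiers $f$ and $g$ that obey error bounds with constant $\alpha$ and exponent $\gamma\in[0,1]$. With its terms grouped by classifier, their theorem says that the expected cost satisfies
\begin{equation}\label{eq:original}
\cost(f,g)\;\le\;\alpha\cdot 8^{1-\gamma}\,\big[B_f+B_g+\Delta(f,g)\big]^{\gamma}.
\end{equation}
Here $B_f$ combines the risk and the scores of $f$ on the individuals it rejects, and the discrepancy $\Delta(f,g)$ is the mean of $|f-g|$ over those rejected by at least one model. Section \ref{sec:guarantees} has the exact definitions.

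\paragraph{Add first, average second.}
The original proof conditions on the true label and on both predictions. It applies Jensen's inequality to each of the eight resulting parts and then has to put them back together. But the cost for an individual is controlled by the larger of two shortfalls, $\max\{0,-f\}$ and $\max\{0,-g\}$, and hence by their sum. The mean of this sum separates into one term per classifier, and these terms are at most $B_f$ and $B_g$. Where the two models agree or disagree plays no role.

\paragraph{Our contributions.}
\begin{itemize}
\item \textbf{A short proof of a stronger bound.} We prove $\cost(f,g)\le\alpha\,[B_f+B_g]^\gamma$, which implies \eqref{eq:original} for every $\gamma\in[0,1]$. The only outside result we use is Jensen's inequality.
\item \textbf{Optimal coefficients.} For $\gamma>0$ and $a,b\ge0$, we show that $\alpha\,[a(B_f+B_g)+b\,\Delta(f,g)]^\gamma$ is a valid bound exactly when $2a\ge1$ and $a+b\ge1$. This supplement is not needed for \eqref{eq:original}.
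\end{itemize}

\paragraph{Structure.}
Section \ref{sec:related} fixes notation and reviews earlier arguments. Section \ref{sec:guarantees} states the guarantees, section \ref{sec:examples} illustrates them, and section \ref{sec:conclusion} sums up. The complete proof of the main theorem is appendix \ref{app:main}.

\section{RELATED WORK}\label{sec:related}
Let $(x,y)$ be a random pair with features $x\in\mathbb{R}^d$ and label $y\in\{-1,+1\}$, and fix a norm $\lVert\cdot\rVert$ on $\mathbb{R}^d$. For measurable classifiers $f,g:\mathbb{R}^d\to\mathbb{R}$, put
\[
H_f^+=\{x:f(x)>0\},\qquad H_f^-=\{x:f(x)\le0\},\qquad A=H_f^-\cup H_g^-,
\]
with $H_g^\pm$ defined in the same way. Let $D^+$ and $D^-$ be the events $y=+1$ and $y=-1$. A subscript on $\E$ or $\Pr$ denotes conditioning.

\paragraph{Computing recommendations for several models.}
\citet{leofante2023} combine a set of neural networks into one product network. \citet{turbal2025} optimize over an ellipsoidal approximation of the near-optimal models, and \citet{jabbari2026} minimizes the worst loss over a finite set of models subject to a budget. See \citet{jiang2024} for a survey. This line of work is about finding recommendations, whereas we bound their mean cost.

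\paragraph{Cost guarantees for one model.}
\citet[Lemma 4.1]{fawzi2018} bound the mean distance to a decision boundary in three steps. An error bound turns distances into scores, Jensen's inequality moves the exponent outside the mean, and the scores of misclassified points are paid for by twice the risk times the largest absolute score. They treat four cases separately and incur a factor $4^{1-\gamma}$. \citet[Theorem 2.1]{ustun2019} give a bound of similar shape for the cost of recourse under a linear classifier.

\paragraph{Cost guarantees for two models.}
The closest work is \citet{pawelczyk2020}, and theirs is the only earlier proof of \eqref{eq:original} that we know. It extends the scheme of \citet{fawzi2018} to eight cases. These are recombined through $\sum_{i=1}^8 z_i^\gamma\le8^{1-\gamma}(\sum_{i=1}^8 z_i)^\gamma$, which produces the leading factor. To pass from conditioning on both predictions to conditioning on one, the proof appeals to an informal assumption that $f$ and $g$ predict similarly. It also uses $\Pr_{H_f^-\cap H_g^-}(y=1)\le\Pr_{H_f^-}(y=1)$ (their Fact 5), which does not hold in general.\footnote{Take two equally likely individuals. One has $y=+1$ and is rejected by both models. The other has $y=-1$ and is rejected only by $f$. The two sides are then $1$ and $1/2$.} Our argument needs neither, and so confirms the theorem as stated.

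We keep the three steps of \citet{fawzi2018}. What we add is the observation that the two classifiers can be separated pointwise, before any conditioning. Expressing a maximum through a sum and an absolute difference, as we do for proposition \ref{prop:optimal}, is taken from the proof of \citet{pawelczyk2020}.

\section{COST GUARANTEES}\label{sec:guarantees}
\subsection{A Bound without Discrepancy}
The cost for an individual $x$ is the distance to the region that both models accept:
\[
c^*(x)=\inf\big\{\lVert c\rVert: f(x+c)>0\text{ and }g(x+c)>0\big\}=\operatorname{dist}(x,H_f^+\cap H_g^+).
\]
We write an infimum because this region need not be closed. Distances are linked to scores by an error bound in the sense of \citet{pang1997}.

\begin{assumption}\label{ass:error}
For some $\alpha>0$ and $\gamma\in[0,1]$, every $x$ satisfies
\[
\operatorname{dist}(x,H_f^+\cap H_g^+)\le\alpha\cdot\max\{0,-f(x),-g(x)\}^\gamma.
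\]
\end{assumption}
This is the first of the four inequalities in Assumption 1 of \citet{pawelczyk2020}. The other three concern the remaining sign patterns, and we do not assume them.

\begin{definition}[Cost of counterfactual multiplicity, \citealp{pawelczyk2020}]
The expected cost and the discrepancy of $f$ and $g$ are
\[
\cost(f,g)=\E_A[c^*(x)],\qquad \Delta(f,g)=\E_A\big[|f(x)-g(x)|\big].
\]
\end{definition}

The terms of \eqref{eq:original} that belong to $f$ are
\begin{equation}\label{eq:B}
B_f=2\,R_{H_f^-}(f)\,c^{max}_{H_f^-}(f)+\pi_f\,c_{D^+}(f)-(1-\pi_f)\,c_{D^-}(f),
\end{equation}
where
\begin{itemize}
\item $\pi_f=\Pr_{H_f^-}(y=1)$ is the share of rejections that are mistaken;
\item $c_{D^\pm}(f)=\E_{H_f^-\cap D^\pm}[f(x)]$ are the mean scores of false and true negatives;
\item $c^{max}_{H_f^-}(f)=\sup_{x\in H_f^-}|f(x)|$ is the largest shortfall;
\item $R_{H_f^-}(f)=\pi_f\Pr_{H_f^-\cap D^+}(f(x)\le0)+(1-\pi_f)\Pr_{H_f^-\cap D^-}(f(x)>0)$ is the risk on $H_f^-$.
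\end{itemize}
We define $B_g$ likewise. So that these expressions make sense, each classifier is understood to reject with positive probability and to have a finite mean score on the individuals it rejects. A term with weight zero is zero, and $t^0=1$ for all $t$.

\begin{proposition}[Cost bound]\label{prop:main}
Under assumption \ref{ass:error}, we have $B_f,B_g\ge0$ and
\[
\cost(f,g)\;\le\;\alpha\,\big[B_f+B_g\big]^\gamma\;\le\;\alpha\cdot8^{1-\gamma}\,\big[B_f+B_g+\Delta(f,g)\big]^\gamma.
\]
\end{proposition}
The outer inequality is \eqref{eq:original}. Appendix \ref{app:main} contains the proof.

\begin{remark}
The proof uses $c^{max}_{H_f^-}(f)$ only as an upper bound for $-c_{D^+}(f)$. The supremum may therefore be restricted to the support of the data. This matters for linear classifiers, whose scores are unbounded on $\mathbb{R}^d$.
\end{remark}

\subsection{The Optimal Weight of the Discrepancy}
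Although the discrepancy can be dropped, keeping it allows a smaller weight on the other terms. The next result describes this trade-off exactly.

\begin{proposition}[Optimal coefficients]\label{prop:optimal}
Fix $\gamma\in(0,1]$ and $a,b\ge0$. The inequality
\begin{equation}\label{eq:ab}
\cost(f,g)\le\alpha\,\big[a\,(B_f+B_g)+b\,\Delta(f,g)\big]^\gamma
\end{equation}
holds in every instance of assumption \ref{ass:error} with exponent $\gamma$ if and only if $2a\ge1$ and $a+b\ge1$. The same is true if all four error bounds of \citet{pawelczyk2020} are assumed.
\end{proposition}
We prove this in appendix \ref{app:optimal}. The admissible region has two corners. The corner $(1,0)$ is proposition \ref{prop:main}, and the corner $(\tfrac12,\tfrac12)$ is better when $\Delta(f,g)<B_f+B_g$. The original bound \eqref{eq:original} corresponds to $a=b=8^{(1-\gamma)/\gamma}$. Thus its factor $8^{1-\gamma}$ can be replaced by $2^{-\gamma}$, and by nothing smaller.

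\begin{remark}
For $f=g$ and $\gamma=1$, the corner $(\tfrac12,\tfrac12)$ gives $\alpha B_f$. This is the guarantee of \citet{ustun2019} in the form quoted by \citet[Lemma 1]{pawelczyk2020}. In the same case, \eqref{eq:original} gives $2\alpha B_f$.
\end{remark}

\section{EXAMPLES}\label{sec:examples}
Both examples use linear classifiers on $\mathbb{R}^2$ with the maximum norm and $\gamma=1$. The population is a single point with label $-1$ that both models reject, so $B_f=|f(x)|$ and $B_g=|g(x)|$.

\paragraph{On tightness.}
Let $f(x)=x_1$ and $g(x)=x_2$, so that assumption \ref{ass:error} holds with $\alpha=1$. At the point $(-1,0)$ the cost is $1$, while $B_f=1$, $B_g=0$ and $\Delta(f,g)=1$. Our bound $\alpha[B_f+B_g]$ is attained, and \eqref{eq:original} gives $2$.

\paragraph{On the price of multiplicity.}
Removing the discrepancy does not make multiplicity cheap. For $0<\varepsilon\le1$, let $f(x)=\varepsilon x_2+x_1$ and $g(x)=\varepsilon x_2-x_1$. Raising $x_2$ by $\delta/\varepsilon$ raises both scores by $\delta$, so assumption \ref{ass:error} holds with $\alpha=1/\varepsilon$. At the point $(0,-1/\varepsilon)$ both scores equal $-1$, so $B_f=B_g=1$ and $\Delta(f,g)=0$. Satisfying either model alone costs at most $1$, by moving $x_1$. Satisfying both requires $x_2>0$ and costs $1/\varepsilon$. The conflict between the models is recorded only by $\alpha$.

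\section{CONCLUSION}\label{sec:conclusion}
The cost guarantee of \citet{pawelczyk2020} follows from bounding a maximum by a sum and averaging once. This route needs fewer hypotheses and gives a smaller bound. Their warning that multiplicity can make recommendations expensive still stands. Our last example suggests that, to anticipate this expense, one should estimate the joint constant $\alpha$, since two models can agree on all the data and still be costly to satisfy together.

\begin{thebibliography}{11}
\bibitem[Breiman(2001)]{breiman2001}
L.~Breiman. Statistical modeling: The two cultures. \emph{Statistical Science}, 16(3):199--231, 2001.

\bibitem[Fawzi et~al.(2018)]{fawzi2018}
A.~Fawzi, O.~Fawzi, and P.~Frossard. Analysis of classifiers' robustness to adversarial perturbations. \emph{Machine Learning}, 107(3):481--508, 2018. Numbering as in arXiv:1502.02590.

\bibitem[Jabbari(2026)]{jabbari2026}
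S.~Jabbari. Optimizing recourse under predictive multiplicity. arXiv:2611.05774, 2026.

\bibitem[Jiang et~al.(2024)]{jiang2024}
J.~Jiang, F.~Leofante, A.~Rago, and F.~Toni. Robust counterfactual explanations in machine learning: A survey. arXiv:2402.01928, 2024.

\bibitem[Leofante et~al.(2023)]{leofante2023}
F.~Leofante, E.~Botoeva, and V.~Rajani. Counterfactual explanations and model multiplicity: A relational verification view. In \emph{KR}, 2023.

\bibitem[Marx et~al.(2020)]{marx2020}
C.~T. Marx, F.~du~Pin Calmon, and B.~Ustun. Predictive multiplicity in classification. In \emph{ICML}, 2020. arXiv:1909.06677.

\bibitem[Pang(1997)]{pang1997}
J.-S. Pang. Error bounds in mathematical programming. \emph{Mathematical Programming}, 79:299--332, 1997.

\bibitem[Pawelczyk et~al.(2020)]{pawelczyk2020}
M.~Pawelczyk, K.~Broelemann, and G.~Kasneci. On counterfactual explanations under predictive multiplicity. In \emph{UAI}, PMLR 124:809--818, 2020. arXiv:2006.13132.

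\bibitem[Turbal et~al.(2025)]{turbal2025}
B.~Turbal, I.~Voitsitska, and L.~Semenova. ElliCE: Efficient and provably robust algorithmic recourse via the Rashomon sets. In \emph{NeurIPS}, 2025.

\bibitem[Ustun et~al.(2019)]{ustun2019}
B.~Ustun, A.~Spangher, and Y.~Liu. Actionable recourse in linear classification. In \emph{FAT*}, 2019. Numbering as in arXiv:1809.06514.

\bibitem[Wachter et~al.(2018)]{wachter2018}
S.~Wachter, B.~Mittelstadt, and C.~Russell. Counterfactual explanations without opening the black box: Automated decisions and the GDPR. \emph{Harvard Journal of Law \& Technology}, 31(2), 2018.
\end{thebibliography}

\appendix

\section{Proof of proposition \ref{prop:main}}\label{app:main}
We use Jensen's inequality in the form $\E[Z^\gamma]\le(\E[Z])^\gamma$, for integrable $Z\ge0$ and $\gamma\in[0,1]$.

\begin{proof}
Let $r_f=\max\{0,-f\}$ and $r_g=\max\{0,-g\}$. Since $f\le0$ on $H_f^-$, the risk $R_{H_f^-}(f)$ equals $\pi_f$. Inserting this and $c^{max}_{H_f^-}(f)\ge-c_{D^+}(f)$ into \eqref{eq:B} gives
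\begin{equation}\label{eq:shortfall}
B_f\;\ge\;-\pi_f\,c_{D^+}(f)-(1-\pi_f)\,c_{D^-}(f)\;=\;\E_{H_f^-}[r_f]\;\ge\;\E_A[r_f]\;\ge\;0.
\end{equation}
The equality is the law of total expectation. For the next step, note that $r_f$ vanishes outside $H_f^-\subseteq A$, so the two means are $\E[r_f]/\Pr(H_f^-)$ and $\E[r_f]/\Pr(A)$. The same chain holds for $g$.

Now $\max\{0,-f,-g\}\le r_f+r_g$. Assumption \ref{ass:error}, Jensen's inequality and \eqref{eq:shortfall} give, in this order,
\[
\E_A[c^*]\;\le\;\alpha\,\E_A\big[(r_f+r_g)^\gamma\big]\;\le\;\alpha\,\big(\E_A[r_f]+\E_A[r_g]\big)^\gamma\;\le\;\alpha\,(B_f+B_g)^\gamma.
\]
The remaining inequality holds because $8^{1-\gamma}\ge1$ and $\Delta(f,g)\ge0$.
\end{proof}

\section{Proof of proposition \ref{prop:optimal}}\label{app:optimal}
\begin{proof}
\emph{Sufficiency.} Let $2a\ge1$ and $a+b\ge1$. For $u,v\ge0$,
\[
\max\{u,v\}=\min\{u,v\}+|u-v|\le2a\min\{u,v\}+(a+b)|u-v|=a(u+v)+b\,|u-v|.
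\]
Take $u=r_f(x)$ and $v=r_g(x)$, and note that $|r_f-r_g|\le|f-g|$. Assumption \ref{ass:error} gives
\[
c^*\le\alpha\,\big[a(r_f+r_g)+b\,|f-g|\big]^\gamma.
\]
If $b\,\Delta(f,g)$ is infinite, there is nothing to prove. Otherwise, average over $A$ and apply Jensen's inequality and \eqref{eq:shortfall} to obtain \eqref{eq:ab}.

\emph{Necessity.} Let $d=1$, with the absolute value as norm. For $t\in\{0,1\}$, let $f$ and $g$ have period $2$ and take the following values.
\begin{center}
\begin{tabular}{ccccc}
\toprule
 & $x=0$ & $0<x<1$ & $x=1$ & $1<x<2$\\
\midrule
$f(x)$ & $-1$ & $-1$ & $1$ & $1$\\
$g(x)$ & $-t$ & $1$ & $1$ & $-1$\\
\bottomrule
\end{tabular}
\end{center}
We check all four error bounds with $\alpha=1$, that is,
\[
\operatorname{dist}(x,H_f^\sigma\cap H_g^\tau)\le\max\{0,-\sigma f(x),-\tau g(x)\}^\gamma\qquad\text{for }\sigma,\tau\in\{+,-\}.
\]
Each of the four regions is nonempty and has period $2$, so the left side is at most $1$. It is $0$ for $x$ in the region. For $x$ outside the region the right side is $1$, except possibly when $x$ is an even integer and the region is $H_f^-\cap H_g^+$. In that case the distance is again $0$.

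Put all probability on $(x,y)=(0,-1)$. Both models accept exactly at the odd integers, so $\cost(f,g)=1$. Moreover $\pi_f=\pi_g=0$, $B_f=1$, $B_g=t$ and $\Delta(f,g)=1-t$. Since $\gamma>0$, inequality \eqref{eq:ab} forces
\[
a(1+t)+b(1-t)\ge1.
\]
The choice $t=1$ gives $2a\ge1$, and $t=0$ gives $a+b\ge1$.
\end{proof}

\end{document}
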